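# A SHORT PROOF OF KOLMOGOROV STABILITY FOR STOCHASTIC PROGRAMS WITH INDIVIDUAL PROBABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Kaňková (1997) bounded the sensitivity of a stochastic program with individual probability constraints by the Kolmogorov distances of the one-dimensional marginals. Her theorems concern Lipschitz objectives that are deterministic, separable in the random components, or driven by independent components. They assume regular constraints, densities bounded from below and a restriction on the perturbed supports. For optimal solutions they also assume quasi-convex constraints and a strongly convex objective.

We obtain these theorems, with equal or smaller constants, from one comparison of quantile functions. For compactly supported marginals and samples with summable covariances, the same comparison and Chebyshev's inequality give the rate $N^{-1/2}$ for the empirical optimal value and the squared error of the solution.

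## 1. INTRODUCTION

The distribution in a stochastic program is rarely known exactly, so one needs to know how far the optimum moves when it is replaced. General quantitative answers for probability constraints can be found in [3, 10]. When the constraints are individual, explicit answers can be given in terms of the marginals.

Let $\xi=(\xi_1,\dots,\xi_l)$ be a random vector with distribution function $F$. Write $F_i$ for its marginals and $Z_{F_i}$ for their supports. Let $X$ be a nonempty subset of the Euclidean space $E_n$, let $g$ and $f_1,\dots,f_l$ be continuous real functions on $E_n\times E_l$ and $E_n$, and let $\alpha\in(0,1)^l$. We study the problem:

Find
$$\varphi(F,\alpha)=\inf\{\mathsf E_F\,g(x,\xi)\mid x\in X,\ P\{f_i(x)\le \xi_i\}\ge\alpha_i,\ i=1,\dots,l\}.\tag{1}$$

The symbol $x(F,\alpha)$ stands for any minimizer, and $G$ for a second distribution function on $E_l$.

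The main results of Kaňková [5], Theorems 1–3 there, estimate $|\varphi(F,\alpha)-\varphi(G,\alpha)|$ and $\|x(F,\alpha)-x(G,\alpha)\|^2$ by the Kolmogorov distances between $F_i$ and $G_i$. Theorems 4 and 5 there apply this to statistical estimates. The proofs enclose $G_i$ between shifts of $F_i$ and treat three types of objective in turn. They import lemmas on feasible sets, expectations and quadratic growth, and a separate tail inequality for each of four sampling schemes.

Our purpose is a shorter, self-contained proof. It has three ingredients.

- The feasible set and the objective are both written through the quantile functions, so the three types of objective are handled together.
- The estimate for solutions is the strong convexity inequality at a single midpoint.
- One pointwise inequality between quantiles and distribution functions gives both the Kolmogorov bound and the empirical rate. No tail bound for the supremum of the empirical process is needed.

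Theorem 1 below contains Theorems 1–3 of [5], and Theorems 2 and 3 contain Theorems 4 and 5 of [5]. In the case of independent components, two conventions that the proofs in [5] use must be made explicit. Neighbourhoods of the support are taken coordinatewise, and the estimated joint distribution is the product of its marginals. Without them the statements are false (Remarks 2 and 3).

The tools are not new. The reduction of the constraints to quantiles is from [5], as is the idea of comparing two solutions inside a common larger feasible set. Coupling by quantiles is classical [13]. Wasserstein bounds for stochastic programs are developed in [6, 7, 8], and [7] combines them with empirical quantiles. These are the closest later works, and inequality (6) below is of their type. Lemma 1 is the usual device for sample quantiles [12]. Dedecker and Merlevède [1] bound empirical Wasserstein distances of dependent samples through pointwise variances, as we do in Section 5. Lemma A.1, a form of which is quoted in [5], is proved here by arguments in the manner of Hoffman [4], Robinson [9] and Ekeland [2].

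## 2. PROBLEM ANALYSIS

For $u\in(0,1)$ put $k_{F_i}(u)=\sup\{t: P\{\xi_i\ge t\}\ge u\}$. This point belongs to $Z_{F_i}$. For $u\in(0,1)^l$ put $k_F(u)=(k_{F_1}(u_1),\dots,k_{F_l}(u_l))$. Since $P\{\xi_i\ge t\}$ is nonincreasing and left-continuous in $t$,
$$t\le k_{F_i}(u)\iff P\{\xi_i\ge t\}\ge u.\tag{2}$$

We use three consequences of (2). First, the feasible set of (1) is $\mathcal K(k_F(\alpha))$, where
$$\mathcal K(z)=\{x\in X: f_i(x)\le z_i,\ i=1,\dots,l\}.\tag{3}$$
Second,
$$F_i(t)\le 1-u\ \text{ for } t<k_{F_i}(u),\qquad F_i(t)>1-u\ \text{ for } t>k_{F_i}(u).\tag{4}$$
Third, $k_{F_i}$ carries the Lebesgue measure on $(0,1)$ to the law of $\xi_i$. Hence, if $g$ is a sum of functions of the pairs $(x,z_i)$, or if $F$ is the product of its marginals,
$$\mathsf E_F\,g(x,\xi)=\int_{(0,1)^l}g(x,k_F(u))\,\mathrm du.\tag{5}$$

In these cases the problem depends on $F$ only through $k_F$, and the quantities to be controlled are
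$$q_i(u)=|k_{F_i}(u)-k_{G_i}(u)|.$$

## 3. STABILITY RESULTS

Let $S(\varepsilon)$ denote the set of points at distance at most $\varepsilon$ from a set $S$. Let $\overline Z\subset E_l$ be a product of closed intervals. We call the constraints *regular on* $\overline Z$ if, for some $\varepsilon>0$, the set $\mathcal K(z)$ is nonempty and compact for all $z\in\overline Z(\varepsilon)$, and one of the following systems from [5] holds. Each system comes with a constant $C$; if several hold, the smallest may be used.

**i.1** The constraints are linear and written as equations, so that $\mathcal K(z)=\{x\in X:Ax=z\}$ replaces (3). Here $A$ is an $l\times n$ matrix, $l\le n$, whose $l\times l$ submatrices $A(s)$ are invertible. The set $X$ is $E_n$, or is defined by sign conditions on some coordinates. The constant $C$ is $l$ times the largest modulus of an entry of the matrices $A(s)^{-1}$.

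**i.2** $X$ is convex and compact, and the $f_i$ are convex on $X$. Here $C=\operatorname{diam}X/\varepsilon_0$, with $\varepsilon_0\in(0,\varepsilon)$.

**i.3** There are $\gamma_2,\tau_0>0$ with the following property. If $z\in\overline Z(\varepsilon)$, $x\in\mathcal K(z)$ and $f_j(x)=z_j$ for some $j$, then some unit vector $\zeta$ satisfies
$$x+\tau\zeta\in X,\qquad f_i(x+\tau\zeta)\le f_i(x)-\gamma_2\tau\qquad\text{for all } i \text{ and all }\tau\in(0,\tau_0).$$
Here $C=1/\gamma_2$.

In [5], i.1 is stated with $X=E_n$. We admit sign conditions so that slack variables are covered too.

Fix $\delta_1,\dots,\delta_l>0$. The objective has finite expectation under $F$ for $x\in X$ and is of one of three types. Each type defines constants $L_1,\dots,L_l$ and $L'$.

**A.1** $g$ does not depend on $z$ and is $L'$-Lipschitz on $X$. We put $L_i=0$.

**A.2** $g(x,z)=\sum_i g_i(x,z_i)$. On $X\times Z_{F_i}(\delta_i)$, the function $g_i$ is $L_i'$-Lipschitz in $x$ and $L_i$-Lipschitz in $z_i$. We put $L'=\sum_iL_i'$.

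**A.3** $F$ and $G$ are the products of their marginals. On $X\times\prod_i Z_{F_i}(\delta_i)$, the function $g$ is $L'$-Lipschitz in $x$ and $L$-Lipschitz in $z$. We put $L_i=L$.

The estimates of solutions need one more assumption.

**ii.** $X$ is convex, the $f_i$ are quasi-convex on $X$, and there is $\rho>0$ such that, for $x,x'\in X$ and $z\in\prod_iZ_{F_i}$,
$$g\big(\tfrac{x+x'}2,z\big)\le\tfrac12g(x,z)+\tfrac12g(x',z)-\tfrac\rho8\|x-x'\|^2.$$

The last inequality follows from each of the strong convexity assumptions A.1b, A.2e and A.3e of [5], under either customary normalization of $\rho$.

**Proposition 1.** Suppose that

1. the constraints are regular on $\overline Z$, and $k_F(\alpha),k_G(\alpha)\in\overline Z$,
2. one of A.1, A.2, A.3 holds,
3. in the cases A.2 and A.3, $Z_{G_i}\subset Z_{F_i}(\delta_i)$ and $q_i$ is integrable for every $i$.

Then both problems have minimizers, and
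$$|\varphi(F,\alpha)-\varphi(G,\alpha)|\le D:=\sum_{i=1}^l\Big[L_i\int_0^1q_i(u)\,\mathrm du+CL'q_i(\alpha_i)\Big],\tag{6}$$
where the integral terms are absent in the case A.1. If ii. holds as well, then
$$\|x(F,\alpha)-x(G,\alpha)\|^2\le\frac8\rho\,D.\tag{7}$$

The proof is in the Appendix.

**Remark 1.** Suppose that $F_i(t-\delta_i)\le G_i(t)\le F_i(t+\delta_i)$ for $t$ near the two points $k_{F_i}(u)\pm\delta_i$. Then (4) gives $q_i(u)\le\delta_i$. If this holds for every $u$, then also $Z_{G_i}\subset Z_{F_i}(\delta_i)$. Thus Proposition 1 includes Propositions 1–4 of [5].

**Remark 2.** In [5] the Lipschitz conditions of A.3 are imposed on the $\delta$-neighbourhood of the support of $F$, where $\delta=\max_i\delta_i$. This neighbourhood has to be taken in the maximum norm, and it then contains $\prod_iZ_{F_i}(\delta_i)$. Indeed, let $\delta_1=\delta_2=\delta<1$, let $F$ be uniform on $[0,1]^2$, and let $G$ be its translate by $(0.9\delta,0.9\delta)$. The function
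$$g(x,z)=\max\{0,\operatorname{dist}(z,[0,1]^2)-\delta\}$$
vanishes on the Euclidean $\delta$-neighbourhood. That reading would therefore give the bound zero, although $\varphi(G,\alpha)>0=\varphi(F,\alpha)$.

## 4. KOLMOGOROV METRIC AND STABILITY

From now on
$$\overline Z=\prod_{i=1}^l\big[k_{F_i}(\alpha_i)-2\delta_i,\ k_{F_i}(\alpha_i)+2\delta_i\big].$$
The open intervals used in [5] have the same $\varepsilon$-neighbourhood. Put $a_i=\inf Z_{F_i}$ and $b_i=\sup Z_{F_i}$. We assume the following.

**B.1** Each $F_i$ has a density, which is at least $\vartheta_i>0$ on an interval $I_i$. In the cases A.2 and A.3, $I_i=[a_i,b_i]$ and this interval is bounded. In the case A.1, for some $\eta>0$,
$$I_i=[a_i,b_i]\cap\big[k_{F_i}(\alpha_i)-2\delta_i-2\eta,\ k_{F_i}(\alpha_i)+2\delta_i+2\eta\big].$$

We measure the perturbation by
$$d_i=\frac1{\vartheta_i}\sup_{t\in I_i}|F_i(t)-G_i(t)|.$$
When $I_i=[a_i,b_i]$, this supremum equals the supremum over the whole line, by monotonicity of $G_i$.

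**Lemma 1.** Assume B.1 and let $k_{F_i}(u)\in I_i$. If $t\in I_i$ lies strictly between $k_{F_i}(u)$ and $k_{G_i}(u)$, then
$$\vartheta_i\,|t-k_{F_i}(u)|\le|F_i(t)-G_i(t)|.$$

*Proof.* Put $s=k_{F_i}(u)$. By (4) and continuity, $F_i(s)=1-u$. By (4) applied to $F_i$ and to $G_i$, this number lies between $F_i(t)$ and $G_i(t)$. Hence
$$|F_i(t)-G_i(t)|\ge|F_i(t)-F_i(s)|\ge\vartheta_i|t-s|.\qquad\square$$

**Theorem 1.** Suppose that

1. the constraints are regular on $\overline Z$,
2. one of A.1, A.2, A.3 holds, together with B.1,
3. for every $i$, $d_i\le\delta_i$ and $Z_{G_i}\subset Z_{F_i}(d_i)$.

In the case A.1, the inclusion in 3 may be replaced, for any $i$, by
$$F_i(k_{F_i}(\alpha_i)-d_i-\eta)>0,\qquad F_i(k_{F_i}(\alpha_i)+d_i+\eta)<1.\tag{8}$$
Then
$$|\varphi(F,\alpha)-\varphi(G,\alpha)|\le2\sum_{i=1}^l(L_i+CL')\,d_i.\tag{9}$$
If ii. holds as well, then
$$\|x(F,\alpha)-x(G,\alpha)\|^2\le\frac{16}\rho\sum_{i=1}^l(L_i+CL')\,d_i.\tag{10}$$

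*Proof.* Take $u=\alpha_i$ in the case A.1, and any $u\in(0,1)$ otherwise. Put $s=k_{F_i}(u)\in I_i$ and $s'=k_{G_i}(u)$, and let $p$ be the point of $I_i$ nearest to $s'$. Lemma 1 applies to every point strictly between $s$ and $p$, so $|p-s|\le d_i$.

If $p\ne s'$, then $p$ is the endpoint of $I_i$ on the side of $s'$. Since $|p-s|\le\delta_i$, this endpoint is $a_i$ or $b_i$. That is impossible under (8), and under the inclusion in 3 it gives $|s'-p|\le d_i$.

In all cases, therefore, $q_i(u)\le2d_i\le2\delta_i$. In particular $k_G(\alpha)\in\overline Z$, and Proposition 1 gives (9) and (10). $\square$

The cases A.1, A.2 and A.3 are Theorems 1, 2 and 3 of [5], respectively. The factor $24/\rho$ there has become $16/\rho$, and in the case A.3 the constant $lL$ has become $L$.

## 5. APPLICATION TO ESTIMATES

In this section the constraints are regular on $\overline Z$, and A.2 or A.3 holds together with B.1. For each $i$, let $\xi_i^1,\xi_i^2,\dots$ have the distribution function $F_i$, and let $G_i=F_i^{N_i}$ be an estimate based on the first $N_i$ of them. The joint distribution function $G=F^{\overline N}$ has these marginals. It is otherwise arbitrary in the case A.2, and it is their product in the case A.3.

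Put $N=\min_iN_i$. Let $R$ denote
$$|\varphi(F,\alpha)-\varphi(F^{\overline N},\alpha)|\qquad\text{or, if ii. holds, also}\qquad\|x(F,\alpha)-x(F^{\overline N},\alpha)\|^2.$$
We set $R=\infty$ if the estimated problem has no minimizer. Probabilities involving $R$ may be read as outer probabilities.

**Remark 3.** Section 5 of [5] allows any joint distribution with the estimated marginals, but in the case A.3 its proofs use the product. The restriction is necessary. If $F$ is uniform on $[0,1]^2$ and $g(x,z)=z_1z_2$, joining the empirical marginals comonotonically gives the limit $1/3$ instead of $1/4$.

**Theorem 2.** Let $\nu>0$. Suppose that, for every $i$, $N_i^\nu d_i\to0$ in probability and $P\{Z_{G_i}\subset Z_{F_i}(d_i)\}\to1$ as $N_i\to\infty$. Then $N^\nu R\to0$ in probability as $N\to\infty$.

*Proof.* With probability tending to one, assumption 3 of Theorem 1 holds. Multiply (9) or (10) by $N^\nu$. $\square$

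For empirical distribution functions, dependence within the sample enters only through
$$c_i(k)=\sup_{j,\,t}\big|\operatorname{cov}\big(\mathbf 1\{\xi_i^j\le t\},\ \mathbf 1\{\xi_i^{j+k}\le t\}\big)\big|.$$

**Theorem 3.** Let the $F_i^{N_i}$ be the empirical distribution functions, and suppose that $\sum_{k\ge1}c_i(k)<\infty$ for every $i$. Then $\sqrt N\,R$ is bounded in probability as $N\to\infty$. In particular, $N^\nu R\to0$ in probability for every $\nu<\frac12$.

*Proof.* Put $\sigma_i^2=1+2\sum_kc_i(k)$. Then $G_i(t)$ has mean $F_i(t)$ and variance at most $\sigma_i^2/N$, and almost surely $Z_{G_i}\subset Z_{F_i}=I_i$.

Fix $u\in(0,1)$ and $r>0$. If $q_i(u)>r$, then one of the two nonrandom points $t=k_{F_i}(u)\pm r$ lies strictly between the two quantiles, and hence in $I_i$. At that point Lemma 1 gives $|F_i(t)-G_i(t)|\ge\vartheta_ir$. By Chebyshev's inequality,
$$P\{q_i(u)>r\}\le\min\Big\{1,\ \frac{2\sigma_i^2}{\vartheta_i^2r^2N}\Big\}.\tag{11}$$
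Integration over $r$ gives $\mathsf E\,q_i(u)\le2\sqrt2\,\sigma_i/(\vartheta_i\sqrt N)$ for every $u$. By Fubini's theorem, $\mathsf E D=O(N^{-1/2})$.

Taking $u=\alpha_i$ and $r=2\delta_i$ in (11) shows that $k_G(\alpha)\in\overline Z$ with probability $1-O(1/N)$. On that event Proposition 1 gives $R\le\max\{1,8/\rho\}D$ under ii., and (6) holds in any case. Markov's inequality completes the proof. $\square$

The summability condition holds in all four cases of [5, Theorem 5].

a) For independent samples, $c_i(k)=0$.

b) For $m$-dependent samples, $c_i(k)=0$ when $k\ge m$.

c) For absolutely regular samples, the hypothesis in [5] is that the nonincreasing coefficients $\beta$ satisfy $k^{1+n\nu}\beta(\lfloor k^\gamma\rfloor)\to0$ for some $\gamma\in(0,1)$ and $0<\nu<(1-\gamma)/2$. Then
$$c_i(k)\le\beta(k)\le\beta(\lfloor k^\gamma\rfloor)=o(k^{-1-n\nu}).$$

d) For $\Phi$-mixing samples, the hypothesis in [5] is that $\sum_{k<N}(1-k/N)\Phi(k)$ stays bounded. Then $\sum_k\Phi(k)<\infty$ by monotone convergence, and $c_i(k)\le\Phi(k)$.

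Consequently the ranges $\nu<(1-\gamma)/2$ in c) and $\nu<1/3$ in d), obtained in [5], both extend to $\nu<1/2$.

## 6. CONCLUSION

For regular constraints and objectives of the types A.1–A.3, the stability of problem (1) reduces to an estimate of the quantile differences $q_i$. Under the density assumption B.1, Lemma 1 supplies this estimate. Combined with the Kolmogorov metric it gives the stability theorems of [5]. Combined with a variance bound it gives their statistical consequences.

## APPENDIX

We first show how to move a feasible point, and then prove Proposition 1. The vector $z\vee z'$ is the coordinatewise maximum of $z$ and $z'$.

**Lemma A.1.** Let the constraints be regular on $\overline Z$, let $z,z'\in\overline Z$ and let $x\in\mathcal K(z)$. Then some $y\in\mathcal K(z')$ satisfies $\|y-x\|\le C\|z'-z\|$.

*Proof.* We may assume that $r=\|z'-z\|>0$.

*Case i.1.* A basic solution of $Aw=z'-z$ is a vector $A(s)^{-1}(z'-z)$ completed by zeros, so its norm is at most $Cr$. If $X=E_n$, add any basic solution to $x$.

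If there are sign conditions, choose $p\in\mathcal K(z')$ and reverse coordinate axes so that $p-x\ge0$. We use the decomposition theorem of linear programming [11]: if $A$ has full row rank, every nonnegative solution of $Aw=b$ is a convex combination of nonnegative basic solutions plus a nonnegative vector in $\ker A$. Applied to $p-x$, it gives $w$ with
$$Aw=z'-z,\qquad\|w\|\le Cr,\qquad0\le w\le p-x.$$
The point $y=x+w$ lies coordinatewise between $x$ and $p$, so it belongs to $X$, and hence to $\mathcal K(z')$.

*Case i.2.* The point $z''=z'+\varepsilon_0(z'-z)/r$ lies in $\overline Z(\varepsilon)$, so there is $p\in\mathcal K(z'')$. Put $\lambda=r/(r+\varepsilon_0)$. Then $z'=(1-\lambda)z+\lambda z''$. By convexity, $y=(1-\lambda)x+\lambda p$ lies in $\mathcal K(z')$, and $\|y-x\|\le\lambda\operatorname{diam}X\le Cr$.

*Case i.3.* Put $z^t=z+t(z'-z)$ and
$$T=\{(t,y):\ 0\le t\le1,\ y\in\mathcal K(z^t),\ \|y-x\|\le Crt\}.$$
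This set contains $(0,x)$. It is compact, because the $f_i$ are continuous and every $\mathcal K(z^t)$ lies in the compact set $\mathcal K(z\vee z')$. Choose $(t,y)\in T$ with $t$ maximal, and suppose that $t<1$.

If $f_i(y)<z_i^t$ for all $i$, then $(t+\tau,y)\in T$ for small $\tau>0$. Otherwise take the direction $\zeta$ that i.3 provides for $y$ and $z^t$. For small $\tau>0$ the point $y+Cr\tau\zeta$ lies in $X$, and
$$f_i(y+Cr\tau\zeta)\le z_i^t-r\tau\le z_i^{t+\tau}\qquad\text{for all } i.$$
Thus $(t+\tau,\ y+Cr\tau\zeta)\in T$. Both alternatives contradict maximality, so $t=1$. $\square$

*Proof of Proposition 1.* Put
$$h_F(x)=\mathsf E_Fg(x,\xi),\qquad h_G(x)=\mathsf E_Gg(x,\xi),\qquad e=\sum_iL_i\int_0^1q_i(u)\,\mathrm du.$$
Formula (5) holds for both $F$ and $G$, and on $X$
$$|g(x,k_F(u))-g(x,k_G(u))|\le\sum_iL_i\,q_i(u_i).$$
Hence $|h_F-h_G|\le e$ on $X$. Both functions are $L'$-Lipschitz, so they attain their minima on $\mathcal K(w)$ for every $w\in\overline Z$.

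Let $v(w)=\min_{\mathcal K(w)}h_F$, and let $\|\cdot\|_1$ denote the sum of the moduli of the coordinates. Lemma A.1, applied to a minimizer, gives
$$|v(w)-v(w')|\le CL'\|w-w'\|_1,\qquad w,w'\in\overline Z.\tag{12}$$
Put $z=k_F(\alpha)$ and $z'=k_G(\alpha)$, so that $D=e+CL'\|z-z'\|_1$. We have $\varphi(F,\alpha)=v(z)$ and $|\varphi(G,\alpha)-v(z')|\le e$. Together with (12), this proves (6).

Now assume ii., and let $x=x(F,\alpha)$ and $x'=x(G,\alpha)$. Then
$$h_F(x)=v(z),\qquad h_F(x')\le\varphi(G,\alpha)+e\le v(z')+2e.$$
By quasi-convexity, the midpoint $(x+x')/2$ belongs to $\mathcal K(w)$ with $w=z\vee z'$. For the equations of i.1, take $w=(z+z')/2$ instead. Either way, $w\in\overline Z$ and
$$\|z-w\|_1+\|z'-w\|_1=\|z-z'\|_1.$$
Integrating the inequality in ii. with respect to $F$ and using (12), we obtain
$$\begin{aligned}
\frac\rho4\|x-x'\|^2&\le h_F(x)+h_F(x')-2h_F\big(\tfrac{x+x'}2\big)\\
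&\le v(z)+v(z')-2v(w)+2e\\
&\le CL'\|z-z'\|_1+2e\ \le\ 2D.
\end{aligned}$$
This is (7). $\square$
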